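\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\title{CARROT, Unpeeled: A Short Proof of Rate Optimal Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An LLM router chooses, for each query, the model with the best trade-off among metrics such as cost and accuracy. \citet{carrot} gave the minimax rate for this problem and showed that their plug-in router, CARROT, attains it. We give a short, self-contained proof of both bounds, uniformly in the sample size and in the weights placed on the metrics. The upper bound follows from one stochastic comparison, which replaces the usual peeling argument. The lower bound follows from a coin-tossing test at each query, and needs no packing, Fano inequality or bump function.
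\end{abstract}

\section{Introduction}

Large language models (LLMs) differ in price and in what they do well, so it pays to choose a model separately for each query. A natural method is to predict every metric for every model and pick the best predicted trade-off. Training data for such a router are expensive, which raises the question of whether another method could use them better. \citet{carrot} answer that, in the minimax sense, none can.

\begin{theorem}[Theorems \ref{thm:lower} and \ref{thm:upper}, informal]
Suppose the $k$-th unknown metric has weight $\mu_k$ and smoothness $\gamma_k$, queries are $d$-dimensional, and the margin exponent is $\alpha$. With $n$ samples, the best worst-case excess risk has order $\{\sum_k\mu_k n^{-\gamma_k/(2\gamma_k+d)}\}^{1+\alpha}$, and a plug-in router attains it.
\end{theorem}

The original proof of the upper bound cuts the query space into dyadic layers by margin, bounds the contribution of each model on each layer, and sums a series. None of this is needed. The loss at a query is at most an \emph{increasing} function of the estimation error there. We may therefore replace the errors at all queries by \emph{one} random variable, after which a single use of the margin condition finishes the proof.

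The original proof of the lower bound combines an $M$-ary Gilbert--Varshamov code, Kullback--Leibler estimates and a generalized Fano inequality. We make all models but the first identical, so that routing becomes a yes-or-no question. At each query the answer is the sign of the bias of a coin, and Cauchy--Schwarz shows that the sample cannot determine this sign.

\subsection{Paper Outline}
Section \ref{sec:setup} sets up the problem and Section \ref{sec:results} states the two bounds. Appendix \ref{app:proofs} contains their complete proofs. Those proofs do not use Appendix \ref{app:supp}, which gives an estimator with the required accuracy and examples explaining how the assumptions must be read.

\subsection{Related literature}

\paragraph{Fast rates for plug-in rules.}
The passage from pointwise concentration to fast rates is due to \citet[Lemma 3.1]{AT}, who prove it by peeling. Versions for many actions, with the margin used here, are in \citet{HKM} and \citet{HKU}. The latter, like \citet{carrot}, again peel. When the error is bounded in the supremum norm, it is well known that no peeling is needed \citep[Section 5]{AT}. Our observation is that stochastic domination reduces the pointwise case to that easy computation. We have not seen this step used for this purpose.

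\paragraph{Minimax lower bounds in classification.}
Independent signs on small cells, with total mass set by the margin condition, come from \citet[Theorem 3.5]{AT}, who use smooth bumps and a version of Assouad's lemma. Regression functions that are constant on separated cells appear in \citet{RB}, for cost-sensitive multiclass problems, and in \citet{carrot}. Our testing step is the classical argument of \citet{lecam} and \citet{assouad}, written out at a single query; see also \citet[Chapter 2]{tsybakov}. We add two things. One is a treatment of very small weights. The other is a support that respects the given density constants, which \citet{RB} take to be sufficiently lax.

\section{Routing Problem and Plug-in Approach}\label{sec:setup}

\subsection{Notation and preliminaries}
There are $M\ge2$ models and $K=K_1+K_2$ metrics. A query $X\in\R^d$ comes with a matrix $Y\in\R^{M\times K}$, where $Y_{m,k}$ is the loss of model $m$ in metric $k$. The first $K_1$ metrics are \emph{unknown}. The others are \emph{known}: $Y_{m,k}=f_{m,k}(X)$ for functions $f_{m,k}$ given to the learner. The sample $\cD_n$ consists of $n$ independent draws from the law $P$ of $(X,Y)$. We write $P_X$ for the law of $X$, $\Lambda$ for Lebesgue measure, and $\cB(x,r)$ for a closed Euclidean ball.

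\subsection{The Routing Problem}
Let $\mu$ be a vector of weights in the probability simplex $\Delta^{K-1}$. Put $\Phi(x)=\E[Y\mid X=x]$ and $\eta_m(x)=\sum_k\mu_k\Phi_{m,k}(x)$. A router $g:\R^d\to[M]$ has risk $\E[(Y\mu)_{g(X)}]=\E[\eta_{g(X)}(X)]$. Its excess over the best possible risk is therefore
\begin{equation}\label{eq:excess}
\cE_P(\mu,g)=\int\big\{\eta_{g(x)}(x)-\min_m\eta_m(x)\big\}\,dP_X(x).
\end{equation}
We call the integrand the \emph{regret at $x$}.

\subsection{Plug-In Approach}
CARROT computes an estimate $\widehat\Phi$ from $\cD_n$, using the exact values for the known metrics. It sends $x$ to a minimizer $\widehat g_\mu(x)$ of $\widehat\eta_m(x)=\sum_k\mu_k\widehat\Phi_{m,k}(x)$. Ties may be broken in any measurable way.

\section{Statistical efficiency of CARROT}\label{sec:results}

\subsection{Technical Assumptions}
The assumptions are those of \citet{carrot}. All their parameters are fixed and positive, except that $p_{\min}$ may be zero. As in that paper, $\alpha\gamma_k<d$ for every $k\le K_1$. Its further restriction $\alpha<d$ is not needed.

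\begin{assumption}[H\"older smoothness]\label{as:smooth}
For $m\in[M]$ and $k\le K_1$, the function $\Phi_{m,k}$ is $\lfloor\gamma_k\rfloor$ times continuously differentiable on $\supp(P_X)$. For $x,y\in\supp(P_X)$, its Taylor polynomial of that degree at $x$ approximates $\Phi_{m,k}(y)$ to within $K_{\gamma,k}\|x-y\|^{\gamma_k}$.
\end{assumption}

The margin $\Delta_\mu(x)$ is the smallest positive number among the gaps $\eta_m(x)-\min_{m'}\eta_{m'}(x)$. It is $0$ if all models tie.

\begin{assumption}[Margin condition]\label{as:margin}
$P_X\{0<\Delta_\mu(X)\le t\}\le K_\alpha t^\alpha$ for all $t>0$.
\end{assumption}

\begin{assumption}[Strong density condition]\label{as:density}
The support $S$ of $P_X$ is compact, and $P_X$ has a density with values in $[p_{\min},p_{\max}]$ on $S$. Moreover $S$ is $(c_0,r_0)$-regular, meaning that $\Lambda(S\cap\cB(x,r))\ge c_0\Lambda(\cB(x,r))$ for all $x\in S$ and $0<r\le r_0$.
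\end{assumption}

Let $\cP_\mu$ be the class of laws satisfying the three assumptions. We make explicit three points that the original statement leaves implicit.
\begin{enumerate}
\item The margin condition is imposed at the weight $\mu$ under study, as in the original proof.
\item The class puts no condition on the known functions. They are part of the problem instance and are revealed to the learner.
\item We take $c_0<c_*$, where $c_*$ is the supremum of the values of $c_0$ for which Assumption \ref{as:density} can be met, given $r_0,p_{\min},p_{\max}$. For $c_0>c_*$ the class is empty, so only one value is left out.
\end{enumerate}
Appendix \ref{app:examples} shows that, for bounded metrics, the lower bound is false in general if any of the three is dropped.

\subsection{The lower bound}

\begin{theorem}[Lower bound]\label{thm:lower}
There is a constant $c>0$ such that, for all $n\ge1$ and all $\mu\in\Delta^{K-1}$,
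\[
\inf_{A_n}\ \sup_{P\in\cP_\mu}\ \E_{\cD_n}\big[\cE_P(\mu,A_n(\cD_n))\big]\ \ge\ c\,\Big\{\sum_{k=1}^{K_1}\mu_k\,n^{-\frac{\gamma_k}{2\gamma_k+d}}\Big\}^{1+\alpha}.
\]
The infimum is over all algorithms $A_n$ that turn a sample into a router.
\end{theorem}

\begin{remark}
The proof uses only laws with $Y\in\{0,1\}^{M\times K}$, and the algorithm may be told $P_X$. The known functions are identically zero whenever an unknown metric carries the largest weight. For any other fixed $\mu$ they are zero once $n$ is large. In the remaining case one of them is an indicator depending on $n$ and $\mu$.
\end{remark}

\subsection{The upper bound}

\begin{assumption}\label{as:conc}
There are $\rho_1,\rho_2>0$ and positive numbers $a_{k,n}$ such that the normalized error
\[
Z(x)=\max_{m\in[M],\,k\le K_1}\ a_{k,n}^{-1}\big|\widehat\Phi_{m,k}(x)-\Phi_{m,k}(x)\big|
\]
satisfies $P^{\otimes n}\{Z(x)\ge t\}\le\rho_1e^{-\rho_2t^2}$ for all $n\ge1$, all $P$ in the class, $P_X$-almost all $x$, and all $t>0$.
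\end{assumption}

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumptions \ref{as:margin} and \ref{as:conc} there is a constant $C$, depending only on $\alpha,K_\alpha,\rho_1,\rho_2$, such that for all $n\ge1$ and all $\mu\in\Delta^{K-1}$,
\[
\sup_{P\in\cP_\mu}\E_{\cD_n}\big[\cE_P(\mu,\widehat g_\mu)\big]\le C\,\Big\{\sum_{k=1}^{K_1}\mu_ka_{k,n}\Big\}^{1+\alpha}.
\]
\end{theorem}

\begin{remark}[Rate efficient routers]
The two bounds match when $a_{k,n}=n^{-\gamma_k/(2\gamma_k+d)}$. A clipped local polynomial estimator has this accuracy if $Y$ is sub-Gaussian and $p_{\min}>0$ (Lemma \ref{lem:lpr}).
\end{remark}

\section{Discussion}
Both bounds come from studying one query at a time and integrating last. This also shows what each one needs. In the upper bound, the Gaussian tail can be replaced by the tail of any variable with a finite moment of order $1+\alpha$, and the factor $M$ in the original constant disappears. In the lower bound, two distinct models and one noisy metric already produce the full difficulty of the problem.

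\appendix

\section{Proofs}\label{app:proofs}

\subsection{The upper bound}\label{app:upper}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Put $a=\sum_{k\le K_1}\mu_ka_{k,n}$. Each $\widehat\eta_m(x)$ is within $aZ(x)$ of $\eta_m(x)$, so the regret of $\widehat g_\mu$ at $x$ is at most $2aZ(x)$. If the regret is positive, it is at least $\Delta_\mu(x)$, and $\Delta_\mu(x)>0$. Hence it is at most $F_x(Z(x))$, where
\[
F_x(z)=2az\,\I\{0<\Delta_\mu(x)\le2az\}.
\]
Let $W\ge0$ be a random variable with $\Pr\{W\ge t\}=\min\{1,\rho_1e^{-\rho_2t^2}\}$ for $t>0$. For almost every $x$ it stochastically dominates $Z(x)$, and $F_x$ is nondecreasing, so $\E F_x(Z(x))\le\E F_x(W)$. By Tonelli's theorem and the margin condition,
\[
\E_{\cD_n}\cE_P(\mu,\widehat g_\mu)\le\E\int F_x(W)\,dP_X(x)\le\E\big[2aW\cdot K_\alpha(2aW)^\alpha\big]=K_\alpha\E\big[(2W)^{1+\alpha}\big]\,a^{1+\alpha}.\qedhere
\]
\end{proof}

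\subsection{The lower bound}\label{app:lower}

We hide a sign in each of several isolated cells. The following lemma supplies the cells. It is purely geometric, and we prove it after the theorem.

\begin{lemma}[Isolated cells]\label{lem:cells}
There are constants $b\in(0,1]$ and $s>0$ with the following property. For every integer $q\ge1$, some $P_X$ satisfying Assumption \ref{as:density} has in its support $q^d$ disjoint balls, called cells, each of mass $bq^{-d}$ and at distance at least $s/q$ from the rest of the support.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Write $\eps_k=n^{-\gamma_k/(2\gamma_k+d)}$. Fix $k\le K_1$ maximizing $\mu_k\eps_k$, and put $\gamma=\gamma_k$. We may assume $\mu_k>0$, and it suffices to prove a bound of order $(\mu_k\eps_k)^{1+\alpha}$. Let $j\in[K]$ be the first index of largest weight, so that $\mu_j\ge1/K$.

\medskip\noindent\emph{Step 1: the scales.}
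Let $\kappa=\min\{\frac12,\min_{l\le K_1}K_{\gamma,l}s^{\gamma_l}\}$. For an integer $L\ge1$, set
\[
q=L\lceil n^{1/(2\gamma+d)}\rceil,\qquad w=bq^{-d},\qquad a=\kappa q^{-\gamma},\qquad\delta=\mu_ka,\qquad v=\tfrac12K_\alpha\delta^\alpha.
\]
Here $w$ is the mass of a cell, $a$ the bias of a coin, $\delta$ the cost of a mistake, and $v$ the mass on which we will force mistakes. By the choice of $q$,
\begin{equation}\label{eq:scales}
nwa^2\le\tfrac14,\qquad\delta\ge\kappa(2L)^{-\gamma}\mu_k\eps_k.
\end{equation}
We take $L$ so large, independently of $n$ and $\mu$, that
\begin{equation}\label{eq:L}
v\le b,\qquad w\le\tfrac12K_\alpha(2K)^{-\alpha},\qquad\text{and}\qquad w\le v\ \text{ if }j\le K_1.
\end{equation}
The first two hold for large $L$ because $q\ge L$. For the third, $\mu_k\eps_k\ge\mu_j\eps_j$ gives both $\mu_k\eps_k\ge\eps_j/K$ and $\eps_k\ge\eps_j$. Since $\alpha\gamma_j<d$,
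\[
\eps_j^\alpha\ge n^{-d/(2\gamma_j+d)}=\frac1{n\eps_j^2}\ge\frac1{n\eps_k^2}\ge L^dw.
\]
By \eqref{eq:scales}, $v/w$ is then at least a constant times $L^{d-\alpha\gamma}$, which tends to infinity with $L$.

\medskip\noindent\emph{Step 2: the family.}
Take $P_X$ from Lemma \ref{lem:cells}. Let $U$ be the union of $J=\lceil v/w\rceil$ cells; there are enough cells because $v\le b$. Fix a subset $T\subseteq U$ of mass exactly $v$. For $\sigma\in\{\pm1\}^J$, let $\sigma(x)$ equal $\sigma_i$ within distance $s/(3q)$ of the $i$-th of these cells, and $0$ elsewhere. Define $P^\sigma$ by $X\sim P_X$ and
\[
Y_{1,k}\mid X\sim\mathrm{Bernoulli}\Big(\frac{1+a\sigma(X)}2\Big),\qquad Y_{2,k}=\dots=Y_{M,k}=1-Y_{1,k}.
\]
All other entries of $Y$ are zero, with one exception. If $w>v$, then metric $j$ is known by \eqref{eq:L}, and we set $Y_{1,j}=\I\{X\in U\setminus T\}$. Neither $P_X$ nor the known functions depend on $\sigma$.

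We check that $P^\sigma\in\cP_\mu$. Each $\Phi_{m,k}$ is constant near every point of the support, so its Taylor polynomials are constant. Two support points with different values are at least $s/q$ apart, and the values differ by at most $a\le K_{\gamma,k}(s/q)^\gamma$. This gives Assumption \ref{as:smooth}.

Models $2,\dots,M$ always tie, so $\Delta_\mu=|\eta_1-\eta_2|$. This vanishes on the support outside $U$. If $w\le v$, it equals $\delta$ on $U$, and $P_X(U)\le v+w\le K_\alpha\delta^\alpha$. If $w>v$, it equals $\delta$ on $T$ and is at least $\mu_j-\delta\ge\mu_j/2\ge1/(2K)$ on $U\setminus T$, so that
\[
P_X\{0<\Delta_\mu\le t\}\le v\,\I\{t\ge\delta\}+w\,\I\{t\ge1/(2K)\}\le K_\alpha t^\alpha.
\]
In both cases Assumption \ref{as:margin} holds.

\medskip\noindent\emph{Step 3: one test at each query.}
Fix an algorithm and a point $x\in T$, lying in cell $i$ say. Let $E$ be the event that $x$ is routed to model $1$. Since $\eta_1(x)-\eta_2(x)=\delta\sigma_i$, the regret at $x$ is $\delta\I_E$ if $\sigma_i=1$ and $\delta\I_{E^c}$ if $\sigma_i=-1$.

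Let $Q_+$ and $Q_-$ be the laws of $\cD_n$ under two sign vectors that differ only in having $\sigma_i=1$ and $\sigma_i=-1$. For one observation the Hellinger affinity is $1-w+w\sqrt{1-a^2}\ge1-wa^2$, and affinities multiply over independent observations. Using \eqref{eq:scales}, and then Cauchy--Schwarz on $E$ and on $E^c$, we get
\[
\tfrac34\le(1-wa^2)^n\le\int\sqrt{dQ_+\,dQ_-}\le\sqrt{Q_+(E)}+\sqrt{Q_-(E^c)}.
\]
Hence $Q_+(E)+Q_-(E^c)\ge\frac12(\frac34)^2>\frac14$. The sign vectors split into such pairs, so the expected regret at $x$, averaged over $\sigma$, is at least $\delta/8$. Integrating over $T$ in \eqref{eq:excess},
\[
\max_\sigma\ \E_{\cD_n}\cE_{P^\sigma}(\mu,A_n(\cD_n))\ge\frac{\delta v}8=\frac{K_\alpha}{16}\,\delta^{1+\alpha}.
\]
The bound on $\delta$ in \eqref{eq:scales} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cells}]
We cut thin shells out of an admissible support. As $c_0<c_*$, some compact set $S_0$ is $(c_1,r_0)$-regular with $c_1>c_0$ and has volume $V$ with $1/V\in[p_{\min},p_{\max}]$. A supporting hyperplane shows that $c_1\le\frac12$. Fix $c_2\in(c_0,c_1)$, and let $S=S_0+[0,\ell]^d$ with $\ell>0$ so small that $\Lambda(S)\le Vc_2/c_0$. Being a union of translates of $S_0$, the set $S$ is $(c_1,r_0)$-regular. It contains a cube of side $\ell$, which we split into $q^d$ cubes of side $h=\ell/q$. Around the center $z$ of each, delete the shell
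\[
\{y:\ h/8<\|y-z\|<(1+\theta)h/8\},
\]
and call the remaining compact set $S_q$. We show that $S_q$ is $(c_2,r_0)$-regular for a suitable $\theta\in(0,1]$ independent of $q$. Let $x\in S_q$ and $r\le r_0$. We may assume that $\cB(x,r)$ meets a shell, with center $z$ say.

\emph{Small radii.} Since $c_2<\frac12$, there is $\tau\in(0,\frac18]$, depending only on $c_2$ and $d$, such that for $r\le\tau h$ any ball of radius $h/16$ containing $x$ covers a fraction at least $c_2$ of $\cB(x,r)$. For such $r$, the point $x$ lies in $\cB(z,h/8)$ or in $\{y:(1+\theta)h/8\le\|y-z\|\le h/2\}$. Both sets lie in $S_q$ and are unions of balls of radius $h/16$, which settles this case.

\emph{Large radii.} If $r>\tau h$, then $\cB(x,r)$ meets at most $(r/h)^d(2+2/\tau)^d$ cubes. The shells therefore remove a fraction at most $(2+2/\tau)^d\{(1+\theta)^d-1\}$ of its volume. Choose $\theta$ to make this at most $c_1-c_2$.

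Finally, dilate $S_q$ to volume $V$ and let $P_X$ be uniform on the result. The dilation factor $\lambda$ does not depend on $q$, and $\lambda^d\ge c_0/c_2$. The dilated set is regular up to radius $r_0$ with constant $c_2\min\{1,\lambda^d\}\ge c_0$; for $\lambda<1$, use $\cB(x,\lambda r)\subseteq\cB(x,r)$. The images of the balls $\cB(z,h/8)$ are the cells, with $s=\lambda\theta\ell/8$.
\end{proof}

\begin{remark}
If smoothness is required on all of $\R^d$, convolve $\sigma(\cdot)$ with a smooth probability kernel scaled to radius $s/(4q)$. Nothing changes on the support, and derivatives of order $i$ are $O(q^i)$. Thus $a\sigma(\cdot)$ has H\"older constant $O(\kappa)$ on $\R^d$, and it suffices to decrease $\kappa$.
\end{remark}

\section{Supplementary results and examples}\label{app:supp}

\subsection{Learning the risk functions}

The next lemma is a sub-Gaussian form of \citet[Theorem 3.2]{AT}. The argument is standard, and we include it so that attainment of the rate is also proved here.

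\begin{lemma}\label{lem:lpr}
Suppose $p_{\min}>0$, and restrict the class to laws with $P(\|Y\|_\infty>t\mid X)\le b_1e^{-b_2t^2}$ for all $t>0$, where $b_1,b_2>0$ are fixed. Then an estimator not depending on $\mu$ satisfies Assumption \ref{as:conc} with $a_{k,n}=n^{-\gamma_k/(2\gamma_k+d)}$.
\end{lemma}

\begin{proof}
By a union bound it suffices to treat one entry $(m,k)$. Write $y_i=(Y_i)_{m,k}$, $\eps=a_{k,n}$ and $h=r_0n^{-1/(2\gamma_k+d)}$, so that $nh^d=r_0^d\eps^{-2}$. The tail bound gives $|\Phi_{m,k}|\le B$ on the support, for a constant $B$. For $\|z\|\le1$ let $u(z)$ be the vector of monomials of degree at most $\lfloor\gamma_k\rfloor$, with the constant first. Put $u(z)=0$ otherwise. For $x\in\supp(P_X)$ set
\[
u_i=u\Big(\frac{X_i-x}h\Big),\qquad G=\frac1{nh^d}\sum_iu_iu_i^\top,\qquad\xi=\frac1{nh^d}\sum_iu_i(y_i-\beta^\top u_i),
\]
where $\beta$ lists the coefficients of the Taylor polynomial of $z\mapsto\Phi_{m,k}(x+hz)$ at $0$. The estimate is the first coordinate of $G^{-1}(nh^d)^{-1}\sum_iu_iy_i$, clipped to $[-B,B]$, or $0$ if $G$ is singular. Its error is at most $2B$, and at most $\|G^{-1}\xi\|$ when $G$ is invertible. Smoothness gives $\|\E\xi\|=O(\eps)$.

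A nonzero polynomial vanishes only on a null set. By compactness of the unit sphere, there is thus $\tau>0$ such that, for every unit vector $e$, the set $\{|e^\top u|\le\tau\}$ fills a fraction at most $c_0/2$ of the unit ball. The rescaled support fills a fraction at least $c_0$. Hence $\E G\succeq2\lambda I$ for a constant $\lambda>0$.

In each entry of $\sum_iu_iu_i^\top$ or $\sum_iu_i(y_i-\beta^\top u_i)$, the summands $\zeta_i$ vanish unless $X_i\in\cB(x,h)$ and are uniformly sub-Gaussian given $X_i$. So $\E|\zeta_i|^p\le p!\,H^ph^d$ for a constant $H$ and all integers $p\ge2$. For independent variables with these moments, Bernstein's inequality \citep[Corollary 2.11]{BLM} states that
\[
\Pr\Big\{\Big|\frac1{nh^d}\sum_i(\zeta_i-\E\zeta_i)\Big|\ge r\Big\}\le2\exp\Big(-\frac{nh^dr^2}{4H^2+2Hr}\Big),\qquad r>0.
\]
For a large constant $t_0$ and $t_0\le t\le2B/\eps$, it follows that $G\succeq\lambda I$ and $\|\xi\|<\lambda t\eps$ outside an event of probability at most $Ce^{-c\eps^{-2}}+Ce^{-ct^2}\le\rho_1e^{-\rho_2t^2}$. The error is then less than $t\eps$. Larger $t$ are covered by clipping, and smaller $t$ by increasing $\rho_1$.
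\end{proof}

\subsection{Examples}\label{app:examples}

These examples justify the three points listed after Assumption \ref{as:density}. In all of them $M=2$, the entries of $Y$ lie in $[0,1]$, $p_{\min}>0$, and $D_k=\Phi_{1,k}-\Phi_{2,k}$.

\begin{example}[The margin condition at all weights at once]
Let $K_1=K_2=1$ and $\alpha>1$, and impose Assumption \ref{as:margin} for every $\mu$. Suppose $D_1(x)$ and $D_2(x)$ have different signs, counting zero as a third sign. Then $t\mapsto tD_1(x)+(1-t)D_2(x)$ has exactly one root in $[0,1]$ and slope at most $2$ in absolute value. So for each $N$, one of the $N+1$ weights $\mu=(i/N,1-i/N)$ has $0<\Delta_\mu(x)\le2/N$. Such $x$ have mass at most $(N+1)K_\alpha(2/N)^\alpha$, which tends to $0$. Routing by the known metric alone therefore has zero excess risk.
\end{example}

\begin{example}[Known functions prescribed to be constant]
Let $K_1=K_2=1$, $\gamma_1<1$ and $\mu=(t,1-t)$, and require the known metric to be one constant for both models. The margin condition gives $P_X\{D_1\ne0\}\le K_\alpha t^\alpha$. If $|D_1(x)|=u>0$ at a support point, then $D_1\ne0$ at all support points closer to $x$ than $(u/(2K_{\gamma,1}))^{1/\gamma_1}$. By Assumption \ref{as:density}, the maximum of $|D_1|$ on the support therefore tends to $0$ with $t$, uniformly over the class. Every router has excess risk at most $t\,\E|D_1(X)|=o(t^{1+\alpha})$. For fixed $n$, this rules out a constant $c$ independent of $\mu$.
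\end{example}

\begin{example}[The critical density constant]
Let $K=K_1=1$, $d=4$, $\gamma_1=\frac12$ and $\alpha=3$. Take $c_0=2^{-d}$, $r_0=2$ and $p_{\min}=p_{\max}=1/\Lambda(\cB(0,1))$. A unit ball is an admissible support, by convexity. Conversely, an admissible support has the volume of a unit ball, and regularity at $r=2$ forces its diameter to be at most $2$. It is therefore a unit ball, since balls uniquely maximize volume for a given diameter.

If $D_1$ took both signs on this ball, it would change sign along every segment in a tube of parallel segments. H\"older continuity would then give $P_X\{0<|D_1|\le t\}\ge c't^2$ for some $c'>0$ and all small $t$, contradicting $\alpha=3$. So one model is optimal everywhere. Choosing the model with the smaller sample mean has excess risk $O(n^{-1/2})$, whereas the lower bound would have order $n^{-2/5}$.
\end{example}

\end{document}
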